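# Quasi-Stochastic Approximation with Random Frequencies: Resonance and the Return of the Monte-Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-stochastic approximation (QSA) replaces the noise in stochastic approximation (SA) by a quasi-periodic probing signal. With gain $a_t=g/(1+t)^\rho$, the squared error drops from order $a_t$ to order $a_t^2$. This theory concerns one fixed vector of frequencies, while in experiments the frequencies are often drawn at random. This paper computes the error when that draw is included in the expectation.

There are four conclusions:

(i) The mean-square error returns to order $a_T$. The constant is a sum over resonant hyperplanes, and each term is obtained from a nonlinear ODE with a single frequency.

(ii) For $\rho<1$, no weighted average of the estimates improves this order, unless a family of "resonant biases" vanishes identically. Averaged QSA can therefore be slower in mean square than averaged SA, even when the noise is additive.

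(iii) For linear algorithms with $\rho=1$, the exponent of every moment is identified. The formula contains the Hurwitz condition of SA and that of QSA as special cases. It shows that gradient-free optimization of a quadratic can converge faster than $1/T$ with probability one, while its mean-square error diverges.

(iv) Rejecting a small set of frequencies restores mean-square error $O(1/T^2)$, with less than half the smoothness that any deterministic probing signal requires.

## 1 Introduction

Stochastic approximation solves $\bar f(\theta^*)=0$ using noisy evaluations of a vector field $\bar f:\mathbb R^d\to\mathbb R^d$. When the noise is the designer's own exploration, it can be replaced by oscillation. The result is the QSA ODE
$$
\tfrac{d}{dt}\Theta_t=a_tf(\Theta_t,\Phi_t),\qquad \Phi_t=\phi+\omega t,\qquad a_t=\frac{g}{(1+t)^\rho},\tag{1}
$$
with $g>0$ and $0<\rho\le1$. The clock $\Phi_t$ evolves on the torus $\mathbb T^K=(\mathbb R/2\pi\mathbb Z)^K$, $K\ge2$. It enters through a probing signal $\xi(\Phi_t)$, so that $f(\theta,z)=F(\theta,\xi(z))$. Integrals over tori are normalized to have mass one, and $\bar f(\theta)=\int f(\theta,z)\,dz$. Coordinates are chosen so that $\theta^*=0$, and $A^*=\partial\bar f(0)$.

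Chen, Devraj, Bernstein and Meyn [1] proved that $\Theta_t=O(a_t)$. For $\rho=1$ this requires $I+gA^*$ to be Hurwitz, where SA asks this of $\frac12I+gA^*$. For $\rho\in(\frac12,1)$ they showed that Ruppert–Polyak averaging gives error $O(1/T)$ when a certain vector $\bar\Upsilon$ is zero, as it is for additive noise.

The constants in these bounds depend on $\omega$, and someone has to choose $\omega$. In the policy iteration experiment of [1, §2.3], 24 frequencies are sampled uniformly from an interval. This looks harmless, since almost every vector is Diophantine. But the procedure is now a randomized algorithm, and it can be judged by the same criterion as SA: *what is its mean-square error?*

**Contributions.** The answer is decided by near-resonances, meaning events on which $k\cdot\omega$ is of order $a_T$ for some integer vector $k$. Such an event has probability of order $a_T$, and on it the error is of order one.

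**1.** Theorem 3.1 evaluates $\lim a_T^{-1}\mathsf E[h(\Theta_T)]$ for nonlinear $f$. No solution to Poisson's equation is assumed, and the probing signal may be discontinuous.

**2.** Theorem 3.3 does the same for weighted averages. The obstruction found there can be present when $\bar\Upsilon=0$ almost surely.

**3.** Theorem 3.4 treats linear algorithms, with no boundedness assumption. Here multiple resonances matter as well.

**4.** Section 5 gives two remedies, and a lower bound showing that the smoothness threshold for one of them is sharp.

**Literature review.** Three areas are relevant.

**1. Quasi-stochastic approximation.** Lauand and Meyn sharpened [1] to obtain squared error $O(T^{-4\rho})$ after averaging [2], and treated constant gain in [3]. These results concern smooth models with fixed frequencies. The optimization experiments of [2] sample the frequencies uniformly and then hold them fixed across runs, so the reported variances are conditional on $\omega$. Nothing here contradicts those results. The benchmark for SA is mean-square error $O(1/T)$ after averaging [4, 5].

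**2. Multi-frequency averaging.** Partial averaging near a resonance is classical. So are Neishtadt's bounds on the mean averaging error, over bounded intervals of slow time, when the frequencies depend on the slow variables; see [6]. Limit laws for ergodic sums over a random rotation go back to Kesten, and are surveyed in [7]. For linear dynamics with additive noise, Corollary 3.2 is an instance of the spectral theory of stationary processes, which underlies the random-frequency simulation method of Shinozuka [8]. We know of no earlier counterpart to Theorems 3.1, 3.3 or 3.4.

**3. Randomized quasi-Monte Carlo.** Pan and Owen [9] showed that the variance of linearly scrambled nets comes from rare bad draws, and removed these with a median. Random selection among good lattice rules goes back to Bakhvalov; see [10], and [11] for a median version. Section 5 adapts both ideas to (1), and its lower bound uses Bakhvalov's bump-function argument [12]. Bounded error for linear flows and discontinuous integrands is studied in [13].

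**Organization.** Section 2 contains two examples. Section 3 states the main results and outlines their proofs. Section 4 applies them to gradient-free optimization, Section 5 concerns design, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Simple Examples

In both examples $K=2$, the phase $\phi$ is uniform, and $\omega$ is uniform on $[1,\pi]^2$.

### 2.1 Quasi Monte-Carlo

Let $\Theta_T=\frac1T\int_0^Ty(\Phi_t)\,dt$, where
$$y(z)=2\sin z_1\sin z_2=\cos(z_1-z_2)-\cos(z_1+z_2).$$
Then $\Theta_T=O(1/T)$ whenever $\omega_1\neq\omega_2$. With $\operatorname{sinc}x=x^{-1}\sin x$,
$$
\mathsf E[\Theta_T^2\mid\omega]=\tfrac12\operatorname{sinc}^2\big(\tfrac12(\omega_1-\omega_2)T\big)+\tfrac12\operatorname{sinc}^2\big(\tfrac12(\omega_1+\omega_2)T\big).
$$
The density of $\omega_1-\omega_2$ at zero is $1/(\pi-1)$, so $T\,\mathsf E[\Theta_T^2]\to\pi/(\pi-1)$. This is the Monte-Carlo rate. It comes from runs in which the two sinusoids complete only a few beats.

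### 2.2 A beat that cannot be averaged away

Take $\rho\in(\frac12,1)$ and the scalar model
$$
f(\theta,z)=\bar f(\theta)+\sin z_1\sin z_2,\qquad \bar f(\theta)=\sqrt{1+\theta^2}-1-2\theta .
$$
The noise is additive. By [1], the average of $\Theta_t$ over $[T/2,T]$ is $O(1/T)$ almost surely.

Suppose now that $\omega_1-\omega_2=sa_T$ with $s\ne0$. Near time $T$ the algorithm follows the periodic solution $\gamma$ of
$$
s\,\gamma'(\psi)=\bar f(\gamma(\psi))+\tfrac12\cos\psi .
$$
The run contains many beats, so averaging replaces $\gamma$ by its mean $b(s)$. Integrating over a period, and using strict convexity of $\bar f$, gives $0=\int\bar f(\gamma)\,d\psi>\bar f(b(s))$. Hence $b(s)>0$ for every $s\neq0$.

Since $\bar f'\le-1$, this example satisfies the assumptions of Theorem 3.3. The mean-square error of the average is therefore of exact order $T^{-\rho}$. For the SA recursion with i.i.d. samples of $z$, it is $O(1/T)$ [5].

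## 3 Main Results

### 3.1 Assumptions

**(A1)** The functions $F$ and $\partial_\theta F$ are continuous. The map $\xi:\mathbb T^K\to\mathbb R^m$ is bounded, Borel, and continuous almost everywhere.

**(A2)** The phase $\phi$ is uniform and independent of $\omega$. The vector $\omega$ has a bounded density $q$ with compact support. For each nonzero $k\in\mathbb Z^K$, almost every point of the hyperplane $k^\perp$ is a continuity point of $q$.

**(A3)** The origin is globally asymptotically stable for $\dot\vartheta=\bar f(\vartheta)$. There is a compact convex set $\mathsf B$, with the origin in its interior, that is forward invariant for (1) from every initial time and for every $(\omega,\phi)$. The initial condition is a fixed point of $\mathsf B$.

Assumption (A1) allows mixtures of sinusoids and of sawtooth waves. Assumption (A2) holds for the uniform law on any box with no face in a coordinate hyperplane. For sinusoids, sampling from $[0,50]^K$ gives the same signal in law as sampling from $[-50,50]^K$.

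Put $r=1/g$ if $\rho=1$, and $r=0$ otherwise. For $\beta\in(0,1]$ consider the condition

**(H$_\beta$)** The matrix $A^*+\beta rI$ is Hurwitz.

Thus (H$_{1/2}$) is the usual condition for SA, and (H$_1$) is the condition of [1].

With $j=\sqrt{-1}$, define for $k\neq0$
$$
c_k=\int f(0,z)e^{-jk\cdot z}\,dz,\qquad q_k=\frac1{|k|}\int_{k^\perp}q .
$$
The number $q_k$ is the density of $k\cdot\omega$ at zero. The following condition says that some resonance of the noise can occur:

**(N)** There is $k\ne0$ with $c_k\neq0$ and $q_k>0$.

Let $\mathcal P$ contain one vector from each pair $\pm k$ of primitive integer vectors. For $k\in\mathcal P$, let $f_k(\theta,\psi)$ be the average of $f(\theta,\cdot)$ over $\{z:k\cdot z=\psi\}$. The *resonant ODE* with parameters $(s,\psi)\in\mathbb R\times\mathbb T$ is
$$
\tfrac{d}{d\tau}x_\tau=f_k(x_\tau,\psi+s\sigma_\tau),\qquad \sigma_\tau=\int_0^\tau e^{rv}\,dv,\qquad\tau\le0 .\tag{2}
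$$
Call $(s,\psi)$ *regular* if (2) has exactly one solution $x:(-\infty,0]\to\mathsf B$. In that case write $\gamma_k(s,\psi)=x_0$. The exact constants require one more assumption.

**(A4)** For each $k\in\mathcal P$ with $q_k>0$, almost every $(s,\psi)$ is regular.

This holds, for example, when $-f$ is strongly monotone in $\theta$, uniformly in $z$.

Throughout, $C$ denotes a finite constant that does not depend on $T$, $\omega$ or $\phi$.

### 3.2 Main results

**Theorem 3.1.** *Suppose that (A1)–(A3) and (H$_{1/2}$) hold.*

*(i) $\mathsf E\|\Theta_T\|^2\le Ca_T$. If $\rho<1$ and (N) holds, then also $\liminf_Ta_T^{-1}\mathsf E\|\Theta_T\|^2>0$.*

*(ii) Suppose in addition that (A4) holds. For each continuous $h$ with $|h(\theta)|\le C\|\theta\|^2$ on $\mathsf B$,*
$$
\lim_{T\to\infty}\frac{\mathsf E[h(\Theta_T)]}{a_T}=\sum_{k\in\mathcal P}q_k\int_{\mathbb R}\int_{\mathbb T}h(\gamma_k(s,\psi))\,d\psi\,ds ,\tag{3}
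$$
*and the right side converges absolutely. For $h=\|\cdot\|^2$, the limit is positive if and only if (N) holds.*

The function $h$ may vanish near the origin. So (3) also describes errors of order one, and it depends on $f$ far from $\theta^*$. For linear dynamics with additive noise it reduces to the Lyapunov equation familiar from SA.

**Corollary 3.2.** *Let $f(\theta,z)=A^*\theta+D(z)$, and suppose that (A1), (A2) and (H$_{1/2}$) hold. Then $a_T^{-1}\mathsf E[\Theta_T\Theta_T^\intercal]\to\Sigma$, where*
$$
(A^*+\tfrac r2I)\Sigma+\Sigma(A^*+\tfrac r2I)^\intercal+2\pi\sum_{k\ne0}q_k\,c_kc_k^\dagger=0 .
$$

We turn next to averaging. For a bounded measurable $w:[0,1]\to\mathbb R$ with integral one, define
$$
\Theta^w_T=\int_0^1w(u)\,\Theta_{uT}\,du .
$$
This includes Ruppert–Polyak averaging with or without burn-in, smooth windows, and signed weights. The *resonant bias* is $b_k(s)=\int\gamma_k(s,\psi)\,d\psi$.

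**Theorem 3.3.** *Suppose that (A1)–(A4) hold, $\rho<1$, and $A^*$ is Hurwitz. Then*
$$
\lim_{T\to\infty}\frac{\mathsf E\|\Theta_T^w\|^2}{a_T}=\sum_{k\in\mathcal P}q_k\int_{\mathbb R}\Big\|\int_0^1w(u)\,b_k(su^\rho)\,du\Big\|^2ds<\infty .
$$
*Whatever the choice of $w$, the limit is zero if and only if $b_k=0$ a.e. for every $k$ with $q_k>0$.*

Without an invariant set, a resonance can do more damage. Consider the linear model
$$
f(\theta,z)=A(z)\theta+D(z),\tag{4}
$$
where $A$ is continuous, and $D$ has mean zero and an absolutely convergent Fourier series.

Let $V\subset\mathbb R^K$ be a subspace spanned by integer vectors. Let $A_V(z)$ be the average of $A(z+\cdot)$ over the subtorus generated by $V^\perp$; this retains exactly the Fourier modes in $V$. Writing $\lambda(H)$ for the largest real part of an eigenvalue of $H$, put
$$
\lambda_V=\max_z\lambda(A_V(z)).
$$
In particular $\lambda_{\{0\}}=\lambda(A^*)$. Let $\mathcal V$ be the set of these subspaces for which $V^\perp$ meets the support of $q$.

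**(A5)** For each $V\in\mathcal V$, the density $q$ is bounded away from zero in a neighborhood of some point of $V^\perp$.

This holds for the uniform law on a cube centered at the origin. It also holds on $[1,\pi]^K$. Indeed, the least value of $\max_ix_i$ over $\{x\in V^\perp:\min_i x_i\ge1\}$ is rational, so if it is at most $\pi$ then it is less than $\pi$.

**Theorem 3.4.** *Consider (4) under (A2) and (A5), with $\Theta_0$ standard Gaussian and independent of $(\omega,\phi)$. For $p>0$ let*
$$
\kappa_p=\sup_{V\in\mathcal V}\{\,pg\lambda_V-\dim V\,\}.
$$

*(i) If $\rho=1$, then*
$$
\limsup_{T\to\infty}\frac{\log\mathsf E\|\Theta_T\|^p}{\log T}=\begin{cases}\max\{\kappa_p,\,-p,\,-1\}&\text{under (N)},\\ \kappa_p&\text{if }D=0.\end{cases}
$$
*The limit exists whenever the right side equals $\kappa_p$.*

*(ii) If $\rho<1$ and $\lambda_V>0$ for some $V\in\mathcal V$, then $\mathsf E\|\Theta_T\|^p\ge\exp(T^{1-\rho}/C)$ for all large $T$.*

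Part (i) connects the two Hurwitz conditions. Assume (N). For small $p$ the exponent is $p\max\{g\lambda(A^*),-1\}$, which gives the threshold $g\lambda(A^*)=-1$ of [1]. For $p=2$ the best possible exponent is $-1$, and it is attained if and only if
$$
g\lambda_V\le\tfrac12(\dim V-1)\qquad\text{for every }V\in\mathcal V .
$$
The case $V=\{0\}$ is the SA threshold, which bounds $g$ from below. The other cases can bound $g$ from above, or exclude every $g$.

### 3.3 Proof outline

The first ingredient is a bound that holds for every frequency vector, whatever its arithmetic.

**Proposition 3.5.** *Suppose that (A1)–(A3) and (H$_\beta$) hold. There is $N_0$ such that, with $e_k=\|c_k\|^2+\mathbf 1\{|k|\le N_0\}$,*
$$
\mathsf E\big[\|\Theta_T\|^2\mid\omega\big]\le C\sum_{k\neq0}e_k\min\Big\{1,\frac{a_T}{|k\cdot\omega|}\Big\}^{2\beta}\tag{5}
$$
*for all $T\ge0$ and all $\omega$ in the support of $q$.*

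The sequence $e_k$ is summable by Parseval's identity. Under (A2) the density of $k\cdot\omega$ is at most $C/|k|$. Hence, for $\beta>\frac12$, uniformly in $k$ and $M\ge0$,
$$
\mathsf E\Big[\min\Big\{1,\frac{a_T}{|k\cdot\omega|}\Big\}^{2\beta};\ |k\cdot\omega|\ge Ma_T\Big]\le C\,\frac{a_T}{|k|}\,(1+M)^{1-2\beta}.\tag{6}
$$
Together, (5) and (6) confine almost all of the mean-square error to finitely many slabs of width $O(a_T)$. The second ingredient describes the algorithm inside one slab.

Call $\omega^0\in k^\perp$ *simple* if $\ell\cdot\omega^0\ne0$ for each integer vector $\ell\notin\mathbb Zk$. For $k\in\mathcal P$, almost every point of $k^\perp$ is simple.

**Proposition 3.6.** *Suppose that (A1) and (A3) hold. Let $k\in\mathcal P$, let $\omega^0\in k^\perp$ be simple, and let $(s,\psi)$ be regular with $s\neq0$. Consider a sequence of runs along which*
$$T\to\infty,\qquad\omega\to\omega^0,\qquad k\cdot\omega/a_T\to s,\qquad k\cdot\Phi_T\to\psi .$$
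*Then $\Theta_T\to\gamma_k(s,\psi)$.*

Theorem 3.4 needs a different argument. At time $t$, the modes with $|k\cdot\omega|\le1/t$ have not yet begun to oscillate. They span a subspace $V$ that shrinks as $t$ grows. Keeping $V$ frozen until time $T$ has probability of order $T^{-\dim V}$, and yields growth $T^{g\lambda_V}$. Appendix C shows that passing through several subspaces contributes no more.

## 4 Gradient-Free Optimization

Apply the algorithm qSGD #3 of [1], with positive definite matrix gain $G$, to $L(\theta)=\frac12\theta^\intercal H\theta$. Its vector field is
$$
-\frac1{2\varepsilon}G\xi\,\{L(\theta+\varepsilon\xi)-L(\theta-\varepsilon\xi)\}=-G\xi\xi^\intercal H\theta ,
$$
which has the form (4) with $D=0$. Take $\xi(z)=\sqrt2(\sin z_1,\sin z_2)^\intercal$, let $\omega$ be uniform on $[1,\pi]^2$, and choose
$$
G=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad H=\begin{bmatrix}1&-2\\-2&5\end{bmatrix}.
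$$
The smallest eigenvalue of $GH$ is $\mu=\frac12(9-\sqrt{65})\approx0.469$.

**Proposition 4.1.** *In this example, with $\rho=1$ and $\Theta_0$ as in Theorem 3.4,*
$$
\mathsf E\|\Theta_T\|^2=T^{\max\{-2\mu g,\ 2g-1\}+o(1)} .
$$
*No choice of $g$ gives mean-square error $O(T^{-1/3})$. Whenever $I+gA^*$ is Hurwitz, $T\Theta_T\to0$ almost surely, while $T^{-3}\mathsf E\|\Theta_T\|^2\to\infty$.*

*Proof.* The only nonzero modes of $\xi\xi^\intercal$ that can resonate are $\pm(1,-1)$. Let $V$ be their span; every other member of $\mathcal V$ has averaged matrix $A^*=-GH$. With $x=\cos(z_1-z_2)$,
$$
A_V(z)=-G\begin{bmatrix}1&x\\x&1\end{bmatrix}H .
$$
This matrix has trace $10x-9$ and determinant $4(1-x^2)\ge0$. Hence $\lambda_V=1$, attained at $x=1$, and Theorem 3.4 gives the exponent. Its minimum over $g$ is $-\mu/(1+\mu)>-\frac13$.

If $I+gA^*$ is Hurwitz then $g>1/\mu>2$, so the exponent exceeds $3$. For almost every $\omega$, the subspaces $V_n$ of Appendix C are eventually zero. The bound (13) then gives $\|\Theta_T\|\le T^{-\mu g+o(1)}$. ∎

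The large gain that secures the almost sure rate also amplifies the unstable resonance. Taking $\rho<1$ is worse, by Theorem 3.4(ii).

## 5 Design of Random Probing Signals

Write $\langle k\rangle=\prod_i(1+|k_i|)$, fix $\epsilon\in(0,1)$, and define
$$
\mathcal D=\big\{\omega:\ |k\cdot\omega|\ge\eta\,|k|^{1-\epsilon}/\langle k\rangle\ \text{ for all }k\ne0\big\}.
$$
Since $\langle k\rangle\le(2|k|)^K$, the series $\sum|k|^{-\epsilon}/\langle k\rangle$ converges. A union bound gives $\mathsf P\{\omega\notin\mathcal D\}\le C\eta$. Choose $\eta>0$ so that this is at most $\frac12$.

**Theorem 5.1.** *Suppose that (A1)–(A3) and (H$_1$) hold.*

*(i) If $\|c_k\|\le C/\langle k\rangle$, then $\mathsf E[\|\Theta_T\|^2\mid\omega\in\mathcal D]=O(a_T^2)$. Without any conditioning, the coordinatewise median of five independent runs also has mean-square error $O(a_T^2)$.*

*(ii) If $f(0,\cdot)$ belongs to the Sobolev space $H^\alpha(\mathbb T^K)$, $\alpha\ge0$, then*
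$$
\mathsf E[\|\Theta_T\|^2\mid\omega\in\mathcal D]=O(a_T^{1+\nu}),\qquad\nu=\min\Big\{1,\frac{2\alpha+1}{K-1+\epsilon}\Big\}.
$$

When $F$ is smooth, the hypothesis of (i) holds for sinusoids and for sawtooth waves, for every $K$. To see this, integrate by parts once in each variable $z_i$ with $k_i\neq0$.

*Proof.* Apply (5) and (6) with $\beta=1$ and $Ma_T=\eta|k|^{1-\epsilon}/\langle k\rangle$:
$$
\mathsf E[\|\Theta_T\|^2\mid\omega\in\mathcal D]\le C\sum_{k\ne0}e_k\frac{a_T}{|k|}\min\big\{1,\ a_T\langle k\rangle|k|^{\epsilon-1}\big\}.
$$
In case (i) this is at most $Ca_T^2\sum|k|^{\epsilon-2}/\langle k\rangle$. In case (ii), the inequality $\min\{1,x\}\le x^\nu$ bounds it by $Ca_T^{1+\nu}\sum e_k|k|^{2\alpha}$.

For the median, take $K/(K+1)<p<1$. By (5), Jensen's inequality, and subadditivity of $x^{p/2}$,
$$
\mathsf E\|\Theta_T/a_T\|^p\le C\sum_k e_k^{p/2}\,\mathsf E|k\cdot\omega|^{-p}\le C\sum_k(\langle k\rangle|k|)^{-p}<\infty .
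$$
A coordinate of the median exceeds $xa_T$ in absolute value only if three of the runs do. This has probability at most $Cx^{-3p}$, and $3p>2$. ∎

With $\rho=1$ and small $\epsilon$, part (ii) gives $O(1/T^2)$ as soon as $\alpha>K/2-1$. For the integration problem $f=y(z)-\theta$ with $g>1$, the bound in (ii) is uniform over $\|y\|_{H^\alpha}\le1$. Indeed, the error is then the process $W_T$ of (10) with $\Lambda=1$, plus a transient of order $T^{-g}$. The next result shows that the threshold cannot be lowered.

**Proposition 5.2.** *Let $\{z_t\}$ be a random path on $\mathbb T^K$ with speed bounded by a constant, whose law does not depend on $y$. Consider any estimator of $\int y\,dz$ based on $\{(z_t,y(z_t)):t\le T\}$, $T\ge1$. Its worst-case mean-square error over smooth $y$ with $\|y\|_{H^\alpha}\le1$ is at least*
$$C^{-1}T^{-(2\alpha+K)/(K-1)} .$$
*If the path is deterministic, it is at least $C^{-1}T^{-2\alpha/(K-1)}$.*

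*Proof.* Divide the torus into $n^K$ equal cubes. The path meets at most $CnT$ of them, so it misses at least half for a suitable $n$ of order $T^{1/(K-1)}$.

In each cube place a rescaled copy of a fixed smooth nonnegative bump, with height $n^{-\alpha}/C$. Interpolation between integer orders shows that every signed sum of these bumps has $H^\alpha$ norm at most one.

Choose independent fair signs. Given the observations, the integral has variance at least $C^{-1}n^{-2\alpha-K}$, which is the first bound. For a deterministic path, let $y$ be the sum of the missed bumps. Then $y$ and $-y$ give the same observations, and their integrals differ by at least $C^{-1}n^{-\alpha}$. ∎

For $\alpha\le K/2-1$, conditioning on $\mathcal D$ thus attains the optimal exponent as $\epsilon\downarrow0$. For $K/2-1<\alpha<K-1$ it attains $O(1/T^2)$ uniformly, which no deterministic signal of bounded speed can do.

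## 6 Conclusions

Frequencies sampled from a density give the QSA rate on a typical run, and the SA rate or worse in mean square. Frequencies sampled and then screened keep the QSA rate in mean square, and for rough integrands they improve on every deterministic choice in the worst case.

Several questions remain open:

• Without (A4), the resonant ODE can have several attractors. Does the limit in (3) still exist?

• Theorem 3.4(ii) is only a lower bound. The exact growth rate for $\rho<1$ should involve Lyapunov exponents of the resonant systems at every beat frequency.

• An Euler scheme introduces further resonances through aliasing. Their contribution is not computed here.

# Appendices

Appendix A proves the two propositions of Section 3.3. Appendix B deduces the limit theorems, and Appendix C treats the linear model.

## A Averaging On and Off Resonance

For a positive monotone function $v$, integration by parts gives
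$$
\Big|\int_{t_1}^{t_2}v_t\,e^{jk\cdot\Phi_t}\,dt\Big|\le\frac{2\max v}{|k\cdot\omega|}.\tag{7}
$$

Given $T$, define $t(\tau)$ by $\int_T^{t(\tau)}a_u\,du=\tau$. In the time variable $\tau$, equation (1) has unit gain. The derivative of $-\log a_{t(\tau)}$ is $(\rho/g)(1+t)^{\rho-1}$, which tends to $r$ as $t\to\infty$. Hence, as $T\to\infty$, locally uniformly in $\tau$,
$$
a_T/a_{t(\tau)}\to e^{r\tau},\qquad a_T\,[t(\tau)-T]\to\sigma_\tau .\tag{8}
$$
For the same reason, for any $r'>r$ and all $0\le t\le T$,
$$
a_t/a_T\le Ce^{r'\Delta_t},\qquad\text{where }\Delta_t=\int_t^Ta_u\,du.\tag{9}
$$

The first lemma is a standard form of the averaging principle.

**Lemma A.1.** *Let $z^n$ be measurable paths in $\mathbb T^K$ on a compact interval $I$. Let $\{m_\tau\}$ be a measurable family of probability measures such that $\int_Im_\tau\,d\tau$ is absolutely continuous. Suppose that for each $\ell\in\mathbb Z^K$ and each subinterval $J$,*
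$$
\int_Je^{j\ell\cdot z^n_\tau}\,d\tau\to\int_J\int e^{j\ell\cdot z}\,m_\tau(dz)\,d\tau .
$$
*Under (A1), any sequence of solutions $x^n:I\to\mathsf B$ of $\dot x=f(x,z^n_\tau)$ is precompact in the uniform norm. Each limit point solves $\dot x=\int f(x,z)\,m_\tau(dz)$. Along a convergent subsequence, the fundamental matrices of the variational equations converge to that of the limit equation.*

*Proof.* The measures $d\tau\,\delta_{z^n_\tau}$ converge weakly to $d\tau\,m_\tau$. The $x^n$ are uniformly Lipschitz, and hence precompact.

Suppose $x^n\to x$. Since $f$ is Lipschitz in $\theta$ on $\mathsf B$, we may replace $x^n$ by $x$ in $\int_Jf(x^n_\tau,z^n_\tau)\,d\tau$, with vanishing error. The function $\mathbf 1_J(\tau)f(x_\tau,z)$ is bounded, and is continuous almost everywhere for the limit measure. So the integrals converge, and $x$ solves the limit equation.

The same argument applies to the pair $(x^n,Y^n)$, where $\dot Y^n=\partial_\theta f(x^n,z^n)Y^n$. ∎

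Let $X_{t,T}:\mathsf B\to\mathsf B$ denote the flow of (1), and let $\delta_N(\omega)=\min\{|k\cdot\omega|:0<|k|\le N\}$.

**Lemma A.2.** *Suppose that (A1) and (A3) hold, and that $A^*+\lambda I$ is Hurwitz with $\lambda>0$. There is $N_0\ge1$ such that, whenever $\delta_{N_0}(\omega)\ge N_0a_t$ and $T\ge t$, the map $X_{t,T}$ has Lipschitz constant at most $Ce^{-\lambda\Delta_t}$.*

*Proof.* The mean flow converges to the origin uniformly on $\mathsf B$. So for some $R>0$, the derivative of its time-$R$ map has norm at most $\frac12e^{-\lambda R}$ on $\mathsf B$.

We claim that for some $n$, the condition $\delta_n(\omega)\ge na_t$ implies $\|\partial X_{t,t'}\|\le e^{-\lambda R}$ on $\mathsf B$, where $\int_t^{t'}a_u\,du=R$. If not, choose a counterexample for each $n$. By (7), Lemma A.1 applies to these with $m_\tau$ uniform, and contradicts the choice of $R$.

Take $N_0=n$. The condition persists at later times, since the gain decreases. Compose the maps over successive windows, and use convexity of $\mathsf B$. ∎

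*Proof of Proposition 3.5.* Choose $r'>r$ and $\lambda>\beta r'$ with $A^*+\lambda I$ Hurwitz. Take $N_0$ from Lemma A.2. Write $\delta=\delta_{N_0}(\omega)$, and let $S$ denote the sum in (5).

If $\delta<N_0a_T$, then $S\ge N_0^{-2\beta}$, and (5) holds because $\mathsf B$ is bounded. Otherwise, let $t_0\le T$ be the first time at which $N_0a_{t_0}\le\delta$. Either equality holds or $t_0=0$. Since $\omega$ is bounded, in both cases $a_{t_0}\ge\delta/C$. By (9),
$$
e^{-\lambda\Delta_{t_0}}\le C(a_T/a_{t_0})^\beta\le C\sqrt S .
$$

We compare $\Theta$ with the linear filter
$$
\tfrac d{dt}W_t=a_t[-\Lambda W_t+f(0,\Phi_t)],\qquad W_0=0,\tag{10}
$$
where $\Lambda\ge1/g$ is large enough that $W$ stays in $\mathsf B$. The kernel $u\mapsto a_u\exp(-\Lambda\int_u^ta)$ is nondecreasing on $[0,t]$, and its integral is at most $1/\Lambda$. Parseval's identity in $\phi$, followed by (7) and (9), gives for $t\le T$
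$$
\mathsf E[\|W_t\|^2\mid\omega]\le C\sum_{k\ne0}\|c_k\|^2\min\Big\{1,\frac{a_t}{|k\cdot\omega|}\Big\}^2\le Ce^{2\beta r'\Delta_t}S .
$$

The process $W$ solves (1) up to a defect of norm at most $Ca_t\|W_t\|$. Partition $[t_0,T]$ into intervals $[t_i,t_{i+1}]$ on which $\int a\le1$. Grönwall's inequality gives
$$\|W_{t_{i+1}}-X_{t_i,t_{i+1}}(W_{t_i})\|\le C\int_{t_i}^{t_{i+1}}a_t\|W_t\|\,dt.$$
Telescope the sequence $X_{t_i,T}(W_{t_i})$ and apply Lemma A.2:
$$
\|\Theta_T-W_T\|\le Ce^{-\lambda\Delta_{t_0}}+C\int_{t_0}^Te^{-\lambda\Delta_t}a_t\|W_t\|\,dt .
$$
Now take $L^2$ norms in $\phi$. The result follows from Minkowski's inequality, since $\int_0^T e^{-(\lambda-\beta r')\Delta_t}a_t\,dt\le(\lambda-\beta r')^{-1}$. ∎

*Proof of Proposition 3.6.* Fix $R>0$ and consider $z_\tau=\Phi_{t(\tau)}$ on $[-R,0]$. By (8), $k\cdot z_\tau\to\psi+s\sigma_\tau$ uniformly. For $\ell\notin\mathbb Zk$, the integrals of $e^{j\ell\cdot z_\tau}$ tend to zero by (7).

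Lemma A.1 therefore applies, with $m_\tau$ uniform on $\{z:k\cdot z=\psi+s\sigma_\tau\}$. The required absolute continuity holds because $s\ne0$. By a diagonal argument in $R$, every subsequence has a further subsequence along which $\Theta_{t(\tau)}$ converges to a solution $x:(-\infty,0]\to\mathsf B$ of (2). Regularity gives $x_0=\gamma_k(s,\psi)$. ∎

**Lemma A.3.** *Under the assumptions of Lemma A.2, if $\rho<1$ then every $(s,\psi)$ with $|s|>N_0$ is regular.*

*Proof.* Take $\omega^0$ simple, put $\omega=\omega^0+a_Tsk/|k|^2$, and choose $\phi$ so that $k\cdot\Phi_T=\psi$. The preceding proof gives existence of a solution.

Let $x$ and $x'$ be two solutions, and fix $R$. Start (1) at time $t(-R)$ from $x_{-R}$ and from $x'_{-R}$. By Lemma A.1, the values at time $T$ converge to $x_0$ and $x_0'$. By (8), $\delta_{N_0}(\omega)\ge N_0a_{t(-R)}$ for large $T$. Lemma A.2 then gives $\|x_0-x_0'\|\le Ce^{-\lambda R}$.

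Letting $R\to\infty$ gives $x_0=x'_0$. Hence $x=x'$, by uniqueness for Lipschitz ODEs. ∎

## B Proofs of the Limit Theorems

*Proof of Theorem 3.1.* Condition (H$_\beta$) holds for some $\beta>\frac12$. The upper bound in (i) follows from (5), and (6) with $M=0$.

*The limit.* Fix $M,N\ge1$, and define
$$
\mathcal S_k=\{\omega:|k\cdot\omega|\le Ma_T\},\qquad\mathcal R=\bigcup_{k\in\mathcal P,\ |k|\le N}\mathcal S_k .
$$
Outside $\mathcal R$, every nonzero $k$ with $|k|\le N$ satisfies $|k\cdot\omega|>Ma_T$. Apply (6) to these $k$, and apply it with $M=0$ to the others. This gives
$$
a_T^{-1}\,\mathsf E[\|\Theta_T\|^2;\ \omega\notin\mathcal R]\le C(M^{1-2\beta}+N^{-1}),\tag{11}
$$
with $C$ independent of $M$ and $N$. Two distinct slabs intersect in a set of probability $O(a_T^2)$. Since $h$ is bounded on $\mathsf B$, the slabs can be treated separately.

On $\mathcal S_k$, write $\omega=\omega^0+a_Tsk/|k|^2$ with $\omega^0\in k^\perp$ and $|s|\le M$. The terminal phase $z=\Phi_T$ is uniform and independent of $\omega$. Hence
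$$
\frac{\mathsf E[h(\Theta_T);\,\omega\in\mathcal S_k]}{a_T}=\frac1{|k|}\int_{k^\perp}\int_{-M}^M\int h(\Theta_T)\,q(\omega)\,dz\,ds\,d\omega^0 .\tag{12}
$$
By (A2), $q(\omega)\to q(\omega^0)$ almost everywhere. If $q_k=0$, the right side of (12) therefore tends to zero. Otherwise, (A4) and Proposition 3.6 give $\Theta_T\to\gamma_k(s,k\cdot z)$ almost everywhere. By dominated convergence, (12) tends to
$$q_k\int_{-M}^M\int h(\gamma_k(s,\psi))\,d\psi\,ds.$$

Taking $h=\|\cdot\|^2$ and using the upper bound in (i) shows that the series in (3) converges absolutely. Now let $M,N\to\infty$ and use (11) to obtain (3).

*Positivity.* The Fourier coefficients of $f_k(0,\cdot)$ are $c_{nk}$, and $q_{nk}=q_k/|n|$. So (N) says that $f_k(0,\cdot)$ is not a.e. zero for some $k\in\mathcal P$ with $q_k>0$. If (N) fails, then $x\equiv0$ solves (2) whenever $q_k>0$ and $s\ne0$, and the limit is zero.

Conversely, suppose that $q_k>0$ and $\gamma_k=0$ almost everywhere. If $x$ solves (2) with parameters $(s,\psi)$, then $x_{\tau+\cdot}$ solves (2) with parameters $(se^{r\tau},\psi+s\sigma_\tau)$. This change of parameters preserves null sets. So for almost every $(s,\psi)$, the solution vanishes at all rational $\tau\le0$, and hence identically. Equation (2) then forces $f_k(0,\cdot)=0$ a.e.

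*The lower bound in (i).* Let $\rho<1$, and take $k$ with $q_k>0$ and $f_k(0,\cdot)$ not a.e. zero. Restrict (12) to $N_0<|s|\le N_0+1$, where Lemma A.3 replaces (A4). Since $r=0$, the change of parameters above fixes $s$. The same argument shows that this part of (12) has a positive limit. ∎

*Proof of Corollary 3.2.* A large sublevel set of a quadratic Lyapunov function serves as $\mathsf B$. Every $(s,\psi)$ is regular, and in $L^2(d\psi)$,
$$
\gamma_k(s,\psi)=\sum_{n\ne0}e^{jn\psi}\int_{-\infty}^0e^{-A^*\tau}c_{nk}\,e^{jns\sigma_\tau}\,d\tau .
$$
Apply Parseval's identity in $\psi$. Then substitute $u=\sigma_\tau$ and apply Plancherel's theorem in $s$. With $A_r=A^*+\frac r2I$,
$$
\iint\gamma_k\gamma_k^\intercal\,d\psi\,ds=\sum_{n\ne0}\frac{2\pi}{|n|}\int_0^\infty e^{A_rv}c_{nk}c_{nk}^\dagger e^{A_r^\intercal v}\,dv .
$$
Multiply by $q_k$ and sum over $\mathcal P$. The result is the solution of the stated Lyapunov equation. ∎

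*Proof of Theorem 3.3.* We have $a_{uT}\le u^{-\rho}a_T$, and $u^{-\rho}$ is integrable on $[0,1]$. By Minkowski's inequality, (5) holds for $\Theta^w_T$ with $\beta=1$, and hence so does (11). It remains to find the limit inside a slab.

Fix $k$ with $q_k>0$, a simple $\omega^0$, and $s\ne0$. Put $\omega=\omega^0+a_Tsk/|k|^2$. Then $k\cdot\omega/a_{uT}\to su^\rho$, and $\Phi_{uT}$ is uniform. For almost every $u$, Proposition 3.6 and bounded convergence give
$$
\Theta_{uT}-\gamma_k(su^\rho,\ k\cdot\phi+sa_TTu)\to0\quad\text{in }L^2(d\phi).
$$
Let $\gamma_k^{(n)}(s)$ denote the Fourier coefficients of $\gamma_k(s,\cdot)$. It follows that
$$
\mathsf E[\|\Theta_T^w\|^2\mid\omega]=\sum_{n\in\mathbb Z}\Big\|\int_0^1w(u)\,\gamma_k^{(n)}(su^\rho)\,e^{jnsa_TTu}\,du\Big\|^2+o(1).
$$
Since $a_TT\to\infty$, each term with $n\neq0$ tends to zero by the Riemann–Lebesgue lemma. The terms are dominated by the summable sequence $C\int_0^1\|\gamma_k^{(n)}(su^\rho)\|^2du$. Only $\gamma_k^{(0)}=b_k$ remains, and the formula follows as in the proof of (3).

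For the last assertion, fix $k$ with $q_k>0$ and a sign $\pm$. By Theorem 3.1, the function $B(y)=e^{y/2}b_k(\pm e^y)$ belongs to $L^2(\mathbb R)$. If the limit is zero, then
$$\int_0^1w(u)\,u^{-\rho/2}B(y+\rho\log u)\,du=0\quad\text{for a.e. }y.$$
Taking Fourier transforms gives $\widehat B(\zeta)\,m(j\zeta-\frac12)=0$ a.e., where $m(x)=\int_0^1w(u)u^{\rho x}du$. The function $m$ is analytic for $\operatorname{Re}x>-1/\rho$, and $m(0)=1$. Its zeros are therefore isolated, and $B=0$ a.e. The converse is immediate. ∎

## C Moments of Linear QSA

Let $U_{t,t'}$ be the transition matrix of $\dot x=a_tA(\Phi_t)x$, and put $B_A=\max_z\|A(z)\|$. A *block* is an interval $[t,t']$ with $\int_t^{t'}a_u\,du=R$. Within a block, the transition matrices and their inverses have norm at most $e^{RB_A}$.

**Lemma C.1.** *For $R,\eta>0$ there are $N$ and $M$ with the following property. Let $[t,t']$ be a block, and let $V$ be spanned by integer vectors. Suppose that for all $|k|\le N$,*
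$$
|k\cdot\omega|\,(t'-t)\le1/M\ \text{ if }k\in V,\qquad|k\cdot\omega|\ge Ma_t\ \text{ if }k\notin V .
$$
*Then $\|U_{t,t'}-\exp(RA_V(\Phi_t))\|\le\eta$.*

*Proof.* Choose a trigonometric polynomial $P=\sum_{|k|\le N}P_ke^{jk\cdot z}$ uniformly within $\eta'$ of $A$. Then $P_V$ is within $\eta'$ of $A_V$. The modes in $V$ vary by at most $1/M$ on the block, and (7) applies to the others. So for $v\in[t,t']$,
$$
\Big\|\int_t^va_u\,[A(\Phi_u)-A_V(\Phi_t)]\,du\Big\|\le2R\eta'+\frac{R+2}M\sum_k\|P_k\| .
$$
Write the difference of the two transition matrices by variation of constants, and integrate by parts. Its norm is at most the right side above, multiplied by a constant depending only on $R$ and $B_A$. Choose $\eta'$ small, and then $M$ large. ∎

*Proof of Theorem 3.4.* Steps 1–3 give the upper bound for $\rho=1$. Steps 4 and 5 give the lower bounds.

**Step 1: a pathwise bound.** Fix $\epsilon>0$. By Schur triangularization, $\|e^{RH}\|e^{-R\lambda(H)}$ is bounded by a polynomial in $R$, uniformly over $\|H\|\le B_A$. Choose $R$ so that
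$$\|e^{RH}\|\le\tfrac12e^{R(\lambda(H)+\epsilon)}\qquad\text{whenever }\|H\|\le B_A .$$
Take $N$ and $M$ from Lemma C.1 with $\eta=\frac12e^{-RB_A}$.

Put $u_n=1+t_n=e^{nR/g}$, so that $[t_n,t_{n+1}]$ is a block. Define the decreasing sequence of subspaces
$$
V_n=\operatorname{span}\{k:\ |k|\le N,\ |k\cdot\omega|\le1/u_n\}.
$$
There are finitely many possible spanning sets, and $q$ has compact support. So $V_n\in\mathcal V$ for all $n$ beyond a fixed index.

Call block $n$ *clean* if $u_n|k\cdot\omega|\notin[1/M',M']$ for all $|k|\le N$. For fixed $M'>1$, the number of other blocks is bounded independently of $\omega$. On a clean block, for $|k|\le N$:

- if $k\notin V_n$, then $u_n|k\cdot\omega|>M'$;
- if $k\in V_n$, then $k$ is a combination of the generators with bounded coefficients, so $u_n|k\cdot\omega|\le C_N/M'$.

For large $M'$, Lemma C.1 therefore applies to each clean block, and gives $\|U_{t_n,t_{n+1}}\|\le e^{R(\lambda_{V_n}+\epsilon)}$. Since $pg\lambda_V\le\kappa_p+\dim V$ for $V\in\mathcal V$, we obtain for $n\le m$
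$$
\|U_{t_n,t_m}\|^p\le C\Big(\frac{u_m}{u_n}\Big)^{\kappa_p+pg\epsilon}J_{n,m},\qquad J_{n,m}=\exp\Big(\frac Rg\sum_{i=n}^{m-1}\dim V_i\Big).\tag{13}
$$

**Step 2: the probability of a chain of resonances.** If $V_n=\{0\}$ then $J_{n,m}=1$. Suppose that $\dim V_n=l\ge1$ and $n<m$. For $1\le b\le l$, let $i_b$ be the last index in $[n,m-1]$ with $\dim V_{i_b}\ge b$. Then
$$J_{n,m}=\prod_{b=1}^l\frac{u_{i_b+1}}{u_n}.$$

Choosing generators one at a time, we find linearly independent vectors $k^1,\dots,k^l$ with $|k^b|\le N$ and $|k^b\cdot\omega|\le1/u_{i_b}$. For given $(i_1,\dots,i_l)$, this event has probability at most $C\prod_bu_{i_b}^{-1}$. Its contribution to the expectation of $J_{n,m}$ is thus at most $Cu_n^{-l}$. Summing over $l$ and the indices gives
$$
\mathsf E[J_{n,m};\ V_n\ne\{0\}]\le C(1+m)^K/u_n .\tag{14}
$$
This also holds for $n=m$, since $\mathsf P\{V_n\ne\{0\}\}\le C/u_n$.

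**Step 3: the forcing term.** Let $W_t=a_t\int_0^tD(\Phi_v)\,dv$, which solves (10) with $\Lambda=1/g$. Variation of constants for $\Theta-W$ gives
$$
\Theta_T=U_{0,T}\Theta_0+W_T+\int_0^TU_{t,T}\,a_t\,[A(\Phi_t)+g^{-1}I]\,W_t\,dt .
$$
On block $n$,
$$\|W_t\|\le\bar W_n:=C\sum_k\|c_k\|\min\Big\{1,\frac1{u_n|k\cdot\omega|}\Big\}.$$
These variables are uniformly bounded, and $\mathsf E\bar W_n\le C(1+n)/u_n$. Hence $\mathsf E\bar W_n^p\le C(1+n)u_n^{-\min(p,1)}$.

For $T\in[t_m,t_{m+1}]$ we have
$$\|\Theta_T\|\le C\|U_{0,t_m}\|\,\|\Theta_0\|+C\sum_{n\le m}\|U_{t_n,t_m}\|\,\bar W_n .$$
Apply (13), using the moment bound for $\bar W_n$ on $\{V_n=\{0\}\}$, and (14) on its complement:
$$
\mathsf E\|\Theta_T\|^p\le C(1+m)^C\max_{0\le n\le m}\Big(\frac{u_m}{u_n}\Big)^{\kappa_p+pg\epsilon}u_n^{-\min(p,1)} .
$$
The maximum is attained at $n=0$ or $n=m$. When $D=0$, only the term $n=0$ is needed. Since $m=O(\log T)$ and $\epsilon$ is arbitrary, the upper bounds in (i) follow.

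**Step 4: the lower bound from one subspace.** Here $\rho\le1$ and $R=1$. Fix $V\in\mathcal V$ and a point $z^0$ attaining $\lambda_V$. Put $Q=\exp(A_V(z^0))$.

Split $\mathbb R^d=E_+\oplus E_-$ into $Q$-invariant subspaces, where $E_+$ corresponds to the eigenvalues of modulus $e^{\lambda_V}$. For small $\epsilon>0$, choose norms such that
$$\|Qv\|\ge e^{\lambda_V-\epsilon/2}\|v\|\ \text{ on }E_+,\qquad\|Qv\|\le e^{\lambda_V-2\epsilon}\|v\|\ \text{ on }E_- .$$
For small $\eta$, each matrix within $2\eta$ of $Q$ preserves the cone $\{\|v_-\|\le\|v_+\|\}$, and on that cone multiplies $\|v_+\|$ by at least $e^{\lambda_V-\epsilon}$. Any product of $n$ such matrices thus has norm at least $C^{-1}e^{n(\lambda_V-\epsilon)}$.

Take $N$ and $M$ from Lemma C.1 for this $\eta$. By (A5), there is $\omega^0\in V^\perp$ near which $q$ is bounded below. After a small perturbation within $V^\perp$, we may assume that $k\cdot\omega^0\ne0$ for all $k\notin V$ with $|k|\le N$.

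Consider the event that $\omega$ is within $\eta'$ of $\omega^0$, its projection on $V$ has norm at most $\eta'/T$, and $\phi$ is within $\eta'$ of $z^0$. For a small fixed $\eta'$, this event has probability at least $C^{-1}T^{-\dim V}$.

The function $A_V$ is invariant under translations by $V^\perp$. So on this event, $\exp(A_V(\Phi_t))$ is within $\eta$ of $Q$ for all $t\le T$. Moreover, Lemma C.1 applies to every block in $[0,T]$ that starts after a fixed time. Hence
$$
\mathsf E\|U_{0,T}\|^p\ge C^{-1}\,T^{-\dim V}\exp\Big(p(\lambda_V-\epsilon)\int_0^Ta_t\,dt\Big).
$$
Symmetry and rotation invariance of the Gaussian law give $\mathsf E\|U\Theta_0+y\|^p\ge C^{-1}\|U\|^p$ for all fixed $U$ and $y$. So the same lower bound holds for $\mathsf E\|\Theta_T\|^p$. This proves (ii). For $\rho=1$ it shows that the lower limit of the ratio in (i) is at least $\kappa_p$.

**Step 5: the lower bound from the noise.** Let $\rho=1$, and take $k$ as in (N). For $t<t'$ with $h=\int_t^{t'}a_v\,dv\le1$, define
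$$
Y=\Theta_{t'}-U_{t,t'}\Theta_t=\int_t^{t'}a_vD(\Phi_v)\,dv+O(h^2).
$$
Suppose that $|k\cdot\omega|(t'-t)\le1$. Then the $k$th Fourier coefficient in $\phi$ of the integral has norm at least $\frac12h\|c_k\|$. For $h$ at most a fixed $h_0$, it follows that $\mathsf E[\|Y\|\mid\omega]\ge h/C$. Since also $\|Y\|\le Ch$, we get $\mathsf E[\|Y\|^p\mid\omega]\ge h^p/C$. Therefore
$$
\max\{\mathsf E\|\Theta_t\|^p,\ \mathsf E\|\Theta_{t'}\|^p\}\ge C^{-1}h^p\,\mathsf P\{|k\cdot\omega|(t'-t)\le1\}.
$$
If $t'-t$ is a small constant, the probability is one and the right side is of order $t^{-p}$. If $h=h_0$, then $t'-t$ is of order $t$, and since $q_k>0$ the right side is of order $t^{-1}$. The upper limit in (i) is thus at least $\max\{-p,-1\}$, which completes the proof. ∎
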